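\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\ac}{\mathrm{AC}^0}
\newcommand{\nl}{\mathrm{NL}}
\newcommand{\np}{\mathrm{NP}}
\newcommand{\ptime}{\mathrm{PTIME}}
\newcommand{\bc}{\mathsf{BC}}
\newcommand{\tu}[1]{\overline{#1}}
\newcommand{\row}[1]{\langle #1\rangle}

\begin{document}

\title{The Data Complexity of Disjunctions of Independence Atoms
in Strict and Lax Team Semantics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Durand, Kontinen, de Rugy-Altherre and V\"a\"an\"anen proved that a
disjunction of two independence atoms, each combined with first-order
formulas, has data complexity in $\nl$ under the lax semantics. They asked
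whether the same holds under the strict semantics. We show that it does not,
unless $\nl=\np$: already $x\perp y\vee x\perp z$ is $\np$-complete.
We also classify disjunctions of any number of conditional independence atoms,
assuming that the three tuples of each atom are pairwise disjoint and taking
the worst case over the first-order parts. The problem is in $\ac$,
$\nl$-complete or $\np$-complete under the lax semantics, and in $\ac$,
$\ptime$-complete or $\np$-complete under the strict semantics. Explicit
inclusions between sets of variables decide which case holds. Finally, under
both semantics, we prove an $\nl$/$\np$-complete dichotomy for disjunctions of
atoms $x\perp y$, with $x,y$ distinct variables and no first-order parts, on
teams whose domain is the set of free variables.
\end{abstract}

\section{Introduction}

This article is about the cost of checking a fixed disjunction of independence
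atoms. In team semantics \cite{vaananen}, a formula is evaluated on a set of
assignments, called a team. The independence atom
$\tu y\perp_{\tu x}\tu z$ of Gr\"adel and V\"a\"an\"anen \cite{gv} says that,
among the assignments with a given value of $\tu x$, every value of $\tu y$
occurs together with every value of $\tu z$. A disjunction asks for a
decomposition of the team into subteams satisfying the disjuncts. The subteams
may overlap under the lax semantics and must be disjoint under the strict
semantics \cite{galliani}.

We first recall the closest earlier work. Jarmo Kontinen \cite{kontinen} showed
that a disjunction of two dependence atoms has data complexity in $\nl$, and
that three disjuncts can give an $\np$-complete problem. Fr\"ohlich, Kolaitis
and Meier \cite{fkm} classified the disjunctions of two dependence atoms.
Barlag et al.\ \cite{barlag} characterized the first-order rewritable
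quantifier-free formulas of dependence logic, and Hannula and Hella \cite{hh}
located complexity thresholds in inclusion logic.

Independence atoms are preserved neither under subteams nor under unions, and
less is known about them. Durand, Kontinen, de Rugy-Altherre and
V\"a\"an\"anen \cite{dkrv} introduced the class $\bc(\bot,\mathrm{FO})$ of
formulas obtained from one independence atom by conjunctions and disjunctions
with first-order formulas. Their Theorem~13 places the disjunction of two such
formulas in $\nl$ under the lax semantics. Their Theorem~15 shows that
$x\perp y\vee x\perp y\vee x\perp y\vee x\neq y$ is $\np$-complete. They leave
open whether Theorem~13 holds under the strict semantics, and they ask for
fragments of independence logic that have a dichotomy.

We answer the first question in the negative, unless $\nl=\np$. Under the strict
semantics, model checking for $x\perp y\vee x\perp z$ is $\np$-complete
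(Theorem~\ref{thm:two}).

Our main results address the second question. Fix any number of conditional
independence atoms $\alpha_1,\dots,\alpha_k$, each with three pairwise disjoint
tuples. Different atoms may share variables arbitrarily. Among the disjunctions
of $\bc(\bot,\mathrm{FO})$ formulas built on these atoms there is a hardest one,
and we classify it under the lax semantics (Theorem~\ref{thm:lax}) and under the
strict semantics (Theorem~\ref{thm:strict}). Both classifications contain
tractable disjunctions of every length. The following table gives examples.
\[
\begin{array}{|l|c|c|}
\hline
\text{atoms (with worst-case first-order parts)}&\text{lax}&\text{strict}\\
\hline\hline
x\perp y,\quad z\perp_{xy}w & \ac & \ac\\
x\perp y,\quad y\perp_{x}z & \ac & \ptime\text{-complete}\\
x\perp y,\quad z\perp_{x}w & \ac & \np\text{-complete}\\
x\perp y,\quad x\perp z,\quad u\perp_{xyz}w
  & \nl\text{-complete} & \np\text{-complete}\\
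x\perp y,\quad x\perp z,\quad u\perp_{xy}w
  & \np\text{-complete} & \np\text{-complete}\\
\hline
\end{array}
\]

Lastly, we remove the first-order parts and classify all disjunctions of atoms
$x\perp y$ with $x,y$ distinct variables, on teams whose domain is the set of
free variables (Theorem~\ref{thm:unary}). Under the lax semantics, every such
disjunction with at least three disjuncts and at least two different atoms is
$\np$-complete, with one exception up to renaming and symmetry:
$x\perp y\vee x\perp y\vee x\perp z$ is in $\nl$.

\section{Preliminaries}

A \emph{team} is a finite set of assignments with a common domain. We write
$s[S]$ for the restriction of $s$ to a set $S$ of variables, and call it the
$S$-\emph{value} of $s$. A first-order formula holds in a team if it holds under
each of its assignments, and a conjunction holds if both conjuncts do. A team
$X$ satisfies $\phi_1\vee\dots\vee\phi_k$ under the \emph{lax} semantics if
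$X=X_1\cup\dots\cup X_k$ for some teams $X_i$ satisfying $\phi_i$. The
\emph{strict} semantics requires the $X_i$ to be pairwise disjoint.

The model checking problem for a fixed formula takes a finite structure and a
team whose domain contains the free variables, and asks whether the team
satisfies the formula. It is in $\np$ for every formula considered here. All our
lower bounds hold for teams whose domain is exactly the set of free variables.

Let $\alpha_i$ be the atom $\tu y_i\perp_{\tu x_i}\tu z_i$, and let
$C_i,Y_i,Z_i$ be the sets of variables in $\tu x_i,\tu y_i,\tu z_i$. The atom is
\emph{disjoint} if these three sets are pairwise disjoint and $Y_i,Z_i$ are
nonempty. (An atom with $Y_i$ or $Z_i$ empty is always true.) \emph{All atoms
below are disjoint.} The \emph{sides} of $\alpha_i$ are $A_i=C_i\cup Y_i$ and
$B_i=C_i\cup Z_i$, and we put $V_i=A_i\cup B_i$. The two sides may always be
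interchanged.

An $i$-\emph{cell} is an assignment on $V_i$. We write it as a pair $(a,b)$ of
assignments on $A_i$ and $B_i$ that agree on $C_i$. An assignment $s$
\emph{realizes} the cell $s[V_i]$. The $i$-\emph{span} of $X$ is
\[
\{(s[A_i],t[B_i]) : s,t\in X,\ s[C_i]=t[C_i]\}.
\]
Then $X$ satisfies $\alpha_i$ if and only if every cell in its $i$-span is
realized in $X$. An $S$-\emph{slice} of $X$ consists of all members of $X$ with
a given $S$-value. We use two immediate facts.
\begin{itemize}
\item[(F1)] If the $i$-cells realized in $X$ are exactly the cells $(a,b)$ with
$a\in P$ and $b\in Q$, for some sets $P,Q$, then $X$ satisfies $\alpha_i$.
Every $i$-span has this form.
\item[(F2)] If $S\subseteq C_i$, then $X$ satisfies $\alpha_i$ if and only if
each of its $S$-slices does.
\end{itemize}

\begin{definition}
Let $\bc(\alpha)$ be the least set that contains $\alpha$ and, with any $\phi$,
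contains $\phi\wedge\theta$ and $\phi\vee\theta$ for all first-order $\theta$.
The \emph{guarded disjunction} of $\tu\alpha=(\alpha_1,\dots,\alpha_k)$ is
\[
\Lambda(\tu\alpha):=(w_0=w_0')\vee\bigvee_{i=1}^k(\alpha_i\wedge w_i=w_i'),
\]
where the $w_i,w_i'$ are distinct new variables.
\end{definition}

Grouping the first two disjuncts shows that $\Lambda(\tu\alpha)$ has the form
$\phi_1\vee\dots\vee\phi_k$ with $\phi_i\in\bc(\alpha_i)$. Our classifications
use the following notions.

\begin{definition}
Write $i\prec j$ if some side of $\alpha_i$ is contained in $C_j$. Distinct
indices $i,j$ \emph{cross} if neither $i\prec j$ nor $j\prec i$. A crossing
pair $i,j$ is \emph{isolated} if, for every other index $l$,
\[
\text{some side of $\alpha_l$ is contained in $C_i\cap C_j$,}
\qquad\text{or}\qquad V_i\cup V_j\subseteq C_l .
\]
\end{definition}

If $i\prec j$, then $C_i\subsetneq C_j$. It follows that $\prec$ is a strict
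partial order.

\subsection{Lists and colourings}

We replace first-order subformulas by lists, a device familiar from graph
homomorphism problems \cite{fh}. An instance of the \emph{list problem} for
$\tu\alpha$ is a finite set $X$ of \emph{rows}. A row $s$ carries an assignment
on $\bigcup_iV_i$ and a list $L(s)\subseteq\{0,\dots,k\}$ of colours. Different
rows may carry the same data. We call $s$ an $i$-\emph{row} if $i\in L(s)$. A
\emph{lax solution} is a cover $X=X_0\cup\dots\cup X_k$ in which each $X_i$
consists of $i$-rows and, for $i\ge1$, satisfies $\alpha_i$. The solution is
\emph{strict} if the $X_i$ are pairwise disjoint.

\begin{lemma}\label{lem:list}
Under either semantics, model checking for $\phi_1\vee\dots\vee\phi_k$, with
$\phi_i\in\bc(\alpha_i)$, reduces in $\ac$ to the list problem for $\tu\alpha$.
The list problem reduces to model checking for $\Lambda(\tu\alpha)$.
\end{lemma}

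\begin{proof}
For first-order $\theta$, the formulas $(\phi\vee\psi)\wedge\theta$ and
$(\phi\wedge\theta)\vee(\psi\wedge\theta)$ are equivalent under both semantics.
By induction, the given disjunction is equivalent to
$\theta_0\vee\bigvee_i(\alpha_i\wedge\theta_i)$ with all $\theta_i$ first-order.
Put $i$ in $L(s)$ when $s$ satisfies $\theta_i$. For the second claim, number the
rows from $1$. In row $n$ set $w_i=n$, and set $w_i'=n$ if $i$ is in its list
and $w_i'=0$ otherwise.
\end{proof}

Since a colour can be omitted from all lists, a lower bound for a subsequence of
$\tu\alpha$ is also a lower bound for $\tu\alpha$.

Our reductions specify only the rows that matter. A \emph{scheme} is a set of
rows together with, for each $i\ge1$, a set of $i$-cells called \emph{critical}.
A colouring $f$, with $f(s)\in L(s)$ for all $s$, is \emph{good for} $i$ if every
critical cell in the $i$-span of $f^{-1}(i)$ is realized in $f^{-1}(i)$. It is
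\emph{good} if it is good for all $i\ge1$.

\begin{lemma}\label{lem:pad}
From a scheme one can compute in logarithmic space an instance that has a strict
solution if and only if the scheme has a good colouring. If, for all $i$, no
critical $i$-cell is realized by an $i$-row of the scheme, the same equivalence
holds for lax solutions.
\end{lemma}

\begin{proof}
For each $i\ge1$ and each noncritical cell in the $i$-span of the scheme, add a
new row that realizes this cell and has list $\{0,i\}$. Given a good colouring
$f$, give this row colour $i$ if its cell is in the $i$-span of $f^{-1}(i)$, and
colour $0$ otherwise. This is a strict solution by (F1).

Conversely, no new $i$-row realizes a critical $i$-cell, so a strict solution
restricts to a good colouring. Under the additional assumption, the $i$-span of
the part $X_i$ of a lax solution contains no critical cell. Then any $f$ with
$s\in X_{f(s)}$ is good.
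\end{proof}

\subsection{Complexity classes and complete problems}

Hardness refers to logarithmic-space reductions. We use the $\np$-completeness
of \textsc{3-colouring}, \textsc{3-sat}, \textsc{not-all-equal 3-sat} and
\textsc{monotone 3-sat} \cite{gj}. In the last problem each clause has only
positive or only negative literals. The problem \textsc{2-sat} is
$\nl$-complete, $\nl$ is closed under logarithmic-space Turing reductions, and
first-order definable problems are in $\ac$ \cite{immerman}. When we speak of
definability for the list problem, the universe is the set of rows, with one
equivalence relation for each variable and one predicate for each colour.

Horn satisfiability, and hence dual-Horn satisfiability, is $\ptime$-complete
\cite{jl}. The latter remains so when every clause is a unit clause or has the
form $\xi\to\eta\vee\zeta$ with three distinct variables. To see this, split long
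clauses with new variables and fill the missing positions with variables fixed
by unit clauses.

\section{Independence atoms under the lax semantics}

In this section we prove the following classification.

\begin{theorem}\label{thm:lax}
Let $\alpha_1,\dots,\alpha_k$ be disjoint independence atoms. Under the lax
semantics, model checking for $\Lambda(\tu\alpha)$ is
\begin{enumerate}
\item in $\ac$, if there is no crossing pair;
\item $\nl$-complete, if there is a crossing pair and all crossing pairs are
isolated;
\item $\np$-complete otherwise.
\end{enumerate}
The upper bounds hold for all formulas $\phi_1\vee\dots\vee\phi_k$ with
$\phi_i\in\bc(\alpha_i)$.
\end{theorem}

By Lemma~\ref{lem:list} it suffices to treat the list problem. We do so in
Propositions~\ref{prop:laxupper} and~\ref{prop:laxlower}.

\subsection{The tractable cases}

The second case of the next proof extends the reductions to \textsc{2-sat} in
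\cite{kontinen,dkrv}.

\begin{proposition}\label{prop:laxupper}
If all crossing pairs are isolated, the lax list problem is in $\nl$. If there
is no crossing pair, it is first-order definable.
\end{proposition}

\begin{proof}
Both hypotheses pass to subsequences, so we use induction on $k$. For $k=0$,
check that every list contains $0$. For $k\ge1$, let the index $1$ be
$\prec$-minimal.

\emph{Case 1: no index crosses $1$.} Then $1\prec j$ for all $j>1$. We claim
that a single side of $\alpha_1$ is contained in all these $C_j$. If $k>1$, take
$j$ minimal in $\{2,\dots,k\}$. If $j$ crosses no index, then $C_j\subseteq C_l$
for all $l>1$, and the claim follows. If $j$ crosses $j'$, isolation gives a
side of $\alpha_1$ inside $C_j\cap C_{j'}$. By minimality of $j$, it also gives
$V_j\subseteq C_l$ for all $l\notin\{1,j,j'\}$. This proves the claim. Call the
side $A_1$.

Let $P$ be the set of $A_1$-values whose slice has no solution with
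$X_1=\emptyset$. Let $Q$ be the set of $B_1$-values $b$ such that every cell
$(a,b)$ with $a\in P$ is realized by a $1$-row. Let $X^*$ be the set of $1$-rows
with $A_1$-value in $P$ and $B_1$-value in $Q$. It satisfies $\alpha_1$ by (F1).

In any solution, $X_1$ meets every slice with value in $P$, so all $B_1$-values
of $X_1$ lie in $Q$. Within these slices, therefore, $X_1\subseteq X^*$. By (F2),
the solution on every other slice can be replaced by one that avoids colour $1$.
Thus, if there is a solution, there is one with $X_1=X^*$. It remains to add $0$
to the lists of the rows in $X^*$, delete $1$ from all lists, and solve the
problem for $\alpha_2,\dots,\alpha_k$. The set $X^*$ is first-order definable
from answers to that same problem, so induction gives both bounds.

\emph{Case 2: some index, say $2$, crosses $1$.} Isolation and minimality give
$V_1\cup V_2\subseteq C_l$ for all $l>2$. Let $T$ be a $(V_1\cup V_2)$-slice and
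$I\subseteq\{1,2\}$. In the lists of $T$, replace the colours in $I$ by $0$ and
delete those in $\{1,2\}\setminus I$. Say that $I$ \emph{suffices for} $T$ if
the result has a solution for $\alpha_3,\dots,\alpha_k$. This condition is
monotone in $I$, and it is in $\nl$ by induction.

For $i=1,2$, take Boolean variables $p_i(a)$ and $q_i(b)$ for the $A_i$-values
and $B_i$-values that occur. Include the clause $\neg p_i(a)\vee\neg q_i(b)$ for
every $i$-cell $(a,b)$ realized by no $i$-row. For each slice $T$, choose
$s\in T$, put $e_i=p_i(s[A_i])\wedge q_i(s[B_i])$, and require that
$\{i:e_i\text{ is true}\}$ suffices for $T$. By monotonicity, this requirement
is a constant or one of $e_1$, $e_2$, $e_1\wedge e_2$, $e_1\vee e_2$. Each of
these is a conjunction of clauses of length at most two.

A solution gives a satisfying assignment: make $p_i(a)$ and $q_i(b)$ true for
the values that occur in $X_i$. Conversely, given a satisfying assignment, let
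$X_i$, for $i=1,2$, consist of the $i$-rows in the slices where $e_i$ is true.
It satisfies $\alpha_i$ by (F1). The remaining rows can be covered slice by
slice, by (F2). We have reduced the problem to \textsc{2-sat} in logarithmic
space with an $\nl$ oracle.
\end{proof}

\subsection{The case of crossing atoms}\label{sec:wires}

We next describe a construction that serves both semantics. Let $H$ be $\{1,2\}$
or $\{1,2,3\}$, assume that its members cross pairwise, and put
$K=\bigcap_{i\in H}C_i$.

A \emph{gadget} is a star, possibly a single vertex. Its vertices carry lists,
and its edges are labelled by sets of variables containing $K$. It has $r$
distinct \emph{ports} $(s,i)$, where $s$ is a vertex and $i\in H\cap L(s)$. A
colouring $f$ \emph{activates} this port if $f(s)=i$.

Let $\Phi$ be a \textsc{cnf} formula with $r$ literal occurrences per clause, in
which no clause contains complementary literals. Take one copy of the gadget for
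each clause and match its ports with these occurrences. For any two
complementary occurrences, with ports $(s,i)$ and $(t,j)$, join $s$ to $t$ by a
\emph{wire}. This is a path with new inner vertices and $13$, $14$ or $15$
edges. Its edges are coloured cyclically by $H$, starting with $i$ and ending
with $j$. An edge of colour $h$ has label $C_h$. The list of an inner vertex
consists of the colours of its two edges.

We turn the vertices into rows. For $v\in K$, put $s(v)=0$. For $v\notin K$, let
$s(v)$ be the component of $s$ in the subgraph of edges whose labels contain
$v$. We claim:
\begin{itemize}
\item[$(*)$] Two rows agree on a set $S\not\subseteq K$ if and only if they are
joined by a path all of whose labels contain $S$. Such a path has at most six
edges.
\end{itemize}
Indeed, if $v\notin K$, then one of any three consecutive edges of a wire has a
label without $v$. So a path whose labels contain $v$ has at most $2+2+2$ edges.
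Every cycle contains a whole wire, so two vertices are joined by at most one
path with at most six edges. The same path must therefore serve all
$v\in S\setminus K$. This proves $(*)$, and shows that the values can be
computed in logarithmic space.

A gadget may also declare cells $(s[A_i],t[B_i])$ critical, where $s,t$ are
$i$-rows of the gadget. We require three properties.
\begin{itemize}
\item[(G1)] If a colour $i\ge1$ occurs in the gadget, no side of $\alpha_i$ is
contained in $K$. This is automatic for $i\in H$.
\item[(G2)] For each port $(s,i)$ there is a side of $\alpha_i$ on which $s$
differs from all other $i$-rows of the gadget.
\item[(G3)] Every good colouring of the gadget activates a port, and each port
is the only one activated by some good colouring of the gadget.
\end{itemize}

\begin{lemma}\label{lem:wires}
Suppose that the gadget satisfies (G1)--(G3). For each wire edge of colour $i$
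one can declare critical an $i$-cell realized by no $i$-row, so that the
resulting scheme has a good colouring if and only if $\Phi$ is satisfiable.
\end{lemma}

\begin{proof}
For $i,h\in H$, no side of $\alpha_i$ is contained in $C_h$. By $(*)$, distinct
rows that agree on such a side lie in one gadget. For $i\notin H$, all $i$-rows
lie in gadgets, and by (G1) and $(*)$ rows of different gadgets differ on both
sides of $\alpha_i$. Hence the critical cells of a gadget constrain only the
colours of its own rows.

Consider a wire edge of colour $i$. One of its ends is an inner vertex. By (G2),
we can name its ends $s,t$ so that $s$ is the only $i$-row with $A_i$-value
$s[A_i]$ and $t$ is the only $i$-row with $B_i$-value $t[B_i]$. Declare
$(s[A_i],t[B_i])$ critical. No $i$-row realizes this cell, and its only effect
is to forbid $f(s)=f(t)=i$.

If the first port of a wire is active, each inner vertex in turn must take the
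colour of its next edge, so the last port is inactive. If one of the two ports
is inactive, we can give each inner vertex the colour of its edge towards that
port. Thus a wire forbids exactly that both its ports be active. By (G3), a good
colouring exists if and only if one can choose a literal from each clause with
no two chosen literals complementary.
\end{proof}

\begin{proposition}\label{prop:laxlower}
The lax list problem is $\nl$-hard if there is a crossing pair. It is $\np$-hard
if some crossing pair is not isolated.
\end{proposition}

\begin{proof}
We apply Lemma~\ref{lem:wires} and the last part of Lemma~\ref{lem:pad}. A single
vertex $s$ with list $H$ and ports $(s,i)$, for $i\in H$, satisfies (G1)--(G3).
This gives a reduction from \textsc{2-sat} when two indices cross, and from
\textsc{3-sat} when three indices cross pairwise.

Now let $l$ witness that the crossing pair $i,j$ is not isolated. We may assume
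that $l$ is comparable with $j$. We claim that these three indices can be
renamed $1,2,3$ so that $1,2$ cross and
\begin{equation}\label{eq:E}
\text{none of $Y_3$, $Z_3$, $V_1$ is contained in }E:=(C_1\cap C_2)\cup C_3 .
\end{equation}
Since $i\prec l\prec j$ is impossible, there are three cases.
\begin{itemize}
\item If $j\prec l$, take $l$ as $3$. Then $E=C_l$, and
$V_i\cup V_j\not\subseteq C_l$ by the choice of $l$. So one of $i,j$ can serve
as $1$.
\item If $l\prec j$ and $l$ crosses $i$, take $(i,l,j)$ as $(1,2,3)$. Then
$E=C_j$, and $V_i\not\subseteq C_j$ because $i,j$ cross.
\item If $l\prec j$ and $l\prec i$, take $(i,j,l)$ as $(1,2,3)$. Then
$E=C_i\cap C_j$. This set contains $C_l$ but, by the choice of $l$, no side of
$\alpha_l$.
\end{itemize}

Let $H=\{1,2\}$. The gadget has a row $s$ with list $\{1,2,3\}$ and a row $t$
with list $\{1,3\}$, joined by an edge labelled $E$. Its ports are $(s,1)$,
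$(s,2)$ and $(t,1)$, and its critical cell is the $3$-cell $(s[A_3],t[B_3])$.
By \eqref{eq:E} and $(*)$, the two rows differ on both sides of $\alpha_3$ and on
some side of $\alpha_1$. Hence (G1) and (G2) hold, and no $3$-row realizes the
critical cell. This cell forbids exactly $f(s)=f(t)=3$, which gives (G3).
\end{proof}

\section{Independence atoms under the strict semantics}

We begin with the question left open in \cite{dkrv}. The proof uses the fact that
an assignment needed as a witness in one subteam is unavailable to the other.

\begin{theorem}\label{thm:two}
Under the strict semantics, model checking for $x\perp y\vee x\perp z$ is
$\np$-complete, even for teams with domain $\{x,y,z\}$.
\end{theorem}

\begin{proof}
Let $\Phi$ be a nonempty instance of \textsc{monotone 3-sat}. As values of $x$
take a new element $a_0$ and one new element for each variable and each clause
of $\Phi$. The slice $x=a$ initially contains the following pairs $(y,z)$, where
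$\xi$ ranges over the variables of $\Phi$:
\[
(a,0),\quad(0,a),\quad(1,0),\quad(0,1),\quad(\xi,0),\quad(0,\xi).
\]
The team $X$ is obtained by making the changes below. In the last two lines,
$\xi$ ranges over the variables of the clause.
\[
\begin{array}{|l|l|l|}
\hline
\text{slice}&\text{pairs removed}&\text{pairs added}\\
\hline\hline
a_0&(1,0),\ (0,1)&(1,a_0),\ (a_0,1)\\
\text{variable }\xi&(\xi,0),\ (0,\xi)&(\xi,\xi)\\
\text{negative clause}&(0,1),\ (\xi,0)&(\xi,1)\\
\text{positive clause}&(1,0),\ (0,\xi)&(1,\xi)\\
\hline
\end{array}
\]

Suppose that $\Phi$ has a satisfying assignment. Put a row that contains $\xi$
in $X_1$ if $\xi$ is true, and in $X_2$ otherwise. Put the rows with pairs
$(0,a)$, $(1,0)$, $(1,a_0)$ in $X_1$, and those with pairs $(a,0)$, $(0,1)$,
$(a_0,1)$ in $X_2$. In every slice, the $y$-values of $X_1$ are exactly $0$, $1$
and the true variables, and the $z$-values of $X_2$ are exactly $0$, $1$ and the
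false variables. In a clause slice, the value $1$ is present in both parts
because the clause is satisfied. Hence $X_1$ satisfies $x\perp y$ and $X_2$
satisfies $x\perp z$.

Conversely, let $X_1,X_2$ be a strict split. Let $Q$ be the set of $y$-values of
$X_1$ and $R$ the set of $z$-values of $X_2$. The value $a$ occurs only in the
slice $x=a$. If $(a,a,0)\in X_1$, then $X_1$ lies within that slice. Then $X_2$
contains $(b,0,b)$ and $(c,0,c)$ for two other slices $b,c$, contradicting
$x\perp z$. So $(a,a,0)\in X_2$, and symmetrically $(a,0,a)\in X_1$, for all $a$.

Both parts therefore meet every slice. In each slice, the $y$-values of $X_1$
are exactly $Q$ and the $z$-values of $X_2$ are exactly $R$. In particular,
$a_0\notin Q\cup R$, so the slice of $a_0$ gives $1\in Q\cap R$. The slice of a
variable $\xi$ gives $\xi\in Q\cup R$. Make $\xi$ true if $\xi\in Q$.

In the slice $a$ of a negative clause, $1\in R$ forces some row $(a,\xi,1)$ into
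$X_2$. It is the only row of that slice with $y=\xi$, so $\xi\notin Q$ and the
clause is satisfied. Symmetrically, a positive clause has a variable outside
$R$, and this variable is in $Q$.
\end{proof}

The rest of this section proves the general classification. If no two indices
cross, then $\prec$ is a linear order.

\begin{theorem}\label{thm:strict}
Let $\alpha_1,\dots,\alpha_k$ be disjoint independence atoms. Under the strict
semantics, model checking for $\Lambda(\tu\alpha)$ is $\np$-complete if there is
a crossing pair. Otherwise, number the atoms so that $1\prec\dots\prec k$. Then
the problem is
\begin{enumerate}
\item in $\ac$, if $V_i\subseteq C_{i+1}$ for all $i<k$;
\item $\ptime$-complete, if $V_i\subseteq C_{i+1}$ fails exactly for $i=k-1$,
and $V_{k-1}\subseteq V_k$;
\item $\np$-complete in all other cases.
\end{enumerate}
The upper bounds hold for all formulas $\phi_1\vee\dots\vee\phi_k$ with
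$\phi_i\in\bc(\alpha_i)$.
\end{theorem}

\subsection{The tractable cases}

\begin{lemma}\label{lem:top}
Suppose that $V_1\subseteq C_j$ for all $j>1$. If the strict list problem for
$\alpha_2,\dots,\alpha_k$ is first-order definable, or is in $\ptime$, then so
is the problem for $\alpha_1,\dots,\alpha_k$.
\end{lemma}

\begin{proof}
Call a $1$-cell \emph{needed} if its $V_1$-slice has no strict solution with
$X_1=\emptyset$. Call it \emph{available} if its slice has a strict solution
with $X_1\neq\emptyset$. By (F1) and (F2), the instance has a strict solution if
and only if every cell in the $1$-span of the needed cells is available.

Whether a cell is needed is a question about $\alpha_2,\dots,\alpha_k$. Every
subset of a $V_1$-slice satisfies $\alpha_1$. So a cell is available if and only
if its slice, after deleting some $1$-row and replacing $1$ by $0$ in all lists,
has a strict solution for $\alpha_2,\dots,\alpha_k$. The whole test is
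first-order over the answers to these questions.
\end{proof}

\begin{lemma}\label{lem:horn}
If $A_1\subseteq C_2$ and $V_1\subseteq V_2$, the strict list problem for
$\alpha_1,\alpha_2$ is in $\ptime$.
\end{lemma}

\begin{proof}
By (F2) we may assume that all rows agree on $C_1$. Delete every $A_1$-slice that
has a solution with $X_1=\emptyset$. These slices can be found by
Lemma~\ref{lem:top} applied to the single atom $\alpha_2$. The deletion does not
change the answer, by (F2) and because $\alpha_1$ is preserved when whole
$A_1$-slices are removed. Let $P$ be the set of remaining $A_1$-values. In any
solution, $X_1$ now realizes exactly $P\times Q$ for some set $Q$ of
$B_1$-values.

For a set $Q$, let $N(Q)$ consist of the rows that are neither $0$-rows nor
$1$-rows with $B_1$-value in $Q$. Let $D(Q)$ be the $2$-span of $N(Q)$. Say that
$Q$ \emph{supports} $b$ if, for each $a\in P$, some $1$-row $s$ realizes $(a,b)$
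and has a $2$-cell that is outside $D(Q)$ or is realized by a $2$-row other than
$s$. We claim that a strict solution exists if and only if some $Q$ satisfies:
\begin{itemize}
\item[(i)] $N(Q)$ consists of $2$-rows, and each cell of $D(Q)$ is realized by a
$2$-row;
\item[(ii)] $Q$ supports each of its elements.
\end{itemize}

Given a solution, let $Q$ be the set of $B_1$-values of $X_1$. Then
$N(Q)\subseteq X_2$, so $X_2$ realizes all of $D(Q)$. This gives (i), and (ii)
follows because $X_1$ and $X_2$ are disjoint.

Conversely, for each cell of $P\times Q$ reserve a row as in (ii). No reserved
row is in $N(Q)$. Since $V_1\subseteq V_2$, the reserved rows have different
$2$-cells. Let $X_2$ consist of the unreserved $2$-rows with $2$-cell in $D(Q)$.
It contains $N(Q)$ and realizes exactly $D(Q)$. Put in $X_1$ all remaining
$1$-rows with $B_1$-value in $Q$. These include the reserved rows, so they
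realize exactly $P\times Q$. All other rows are $0$-rows. The claim follows from
(F1).

As $Q$ grows, $N(Q)$ and $D(Q)$ shrink, so both (i) and support are preserved.
Hence there is a greatest set satisfying (ii). We find it by starting with all
$B_1$-values and repeatedly deleting unsupported ones. It remains to test (i)
for this set.
\end{proof}

\subsection{The case of crossing atoms}

\begin{proposition}\label{prop:cross}
If $1$ and $2$ cross, the strict list problem is $\np$-hard.
\end{proposition}

\begin{proof}
We give a gadget with three ports for $H=\{1,2\}$, and apply
Lemmas~\ref{lem:wires} and~\ref{lem:pad}. The centre $t$ has list $\{1,2\}$, and
both its $1$-cell and its $2$-cell are critical. There are four leaves, attached
by edges labelled $A_1,B_1,A_2,B_2$. A leaf attached by a side $S$ of $\alpha_i$
has \emph{home colour} $i$. Call it \emph{free} if $V_{3-i}\not\subseteq S$.

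At most one leaf is not free. Suppose, for example, that $V_2\subseteq A_1$.
Then $V_2\not\subseteq B_1$, since otherwise $V_2\subseteq C_1$. Moreover, the
sides of $\alpha_2$ are proper subsets of $V_1$, so the other two leaves are
free as well.

Choose three free leaves and give them the list $\{1,2\}$. Such a leaf $s$, with
home colour $i$, has the port $(s,3-i)$. The list of the fourth leaf contains
only its home colour. By $(*)$, a free leaf with home colour $i$ differs from all
other rows on some side of $\alpha_{3-i}$. This gives (G2). Also, each leaf with
home colour $i$ differs from $t$ on one side of $\alpha_i$. Hence, for $i=1,2$,
the centre is the only $i$-row realizing $t[V_i]$.

If no port is active, all leaves have their home colours. Then $t[V_i]$ lies in
the $i$-span of $f^{-1}(i)$ for both $i$, and $t$ would need both colours. Now
fix a port $(s,3-i)$, where $s$ is attached by the side $S$ of $\alpha_i$. Give
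$s$ and $t$ the colour $3-i$, and give the other leaves their home colours. The
cell $t[V_{3-i}]$ is realized by $t$. The only row of colour $i$ in the gadget
differs from $t$ on $S$, so $t[V_i]$ is outside its span. This proves (G3).
\end{proof}

\subsection{The case of comparable atoms}

\begin{proposition}\label{prop:blocks}
Suppose that $A_1\subseteq C_2$ and $B_1\not\subseteq C_2$. The strict list
problem is
\begin{enumerate}
\item[(a)] $\np$-hard, if $V_1\not\subseteq V_2$;
\item[(b)] $\ptime$-hard, if $V_1\subseteq V_2$;
\item[(c)] $\np$-hard, if $V_1\subseteq V_2$ and there is an atom $\alpha_3$
with $2\prec3$.
\end{enumerate}
\end{proposition}

\begin{proof}
We build schemes out of \emph{blocks} and apply Lemma~\ref{lem:pad}. The rows of
block number $g$ have the value $g$ on $Y_1$ and $0$ on $C_2\setminus Y_1$.
Within a block, $\row{\xi,\eta,\zeta}$ denotes the row with the value $\xi$ on
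$Y_2$, $\eta$ on $Z_2$, and $\zeta$ outside $V_2$. Its $B_1$-value does not
depend on $g$. Every block contains an \emph{anchor} $\row{\top,\top,\top}$ with
list $\{1\}$, where $\top$ is used nowhere else. As $B_1\not\subseteq C_2$, only
anchors have this $B_1$-value.

Let $Q$ be a set of $B_1$-values containing that of the anchors, and write $q(s)$
for $s[B_1]\in Q$. A colouring of a block \emph{fits} $Q$ if
\begin{itemize}
\item it is good for all colours $i\ge2$,
\item $q(s)$ holds for every row $s$ of colour $1$, and
\item every critical $1$-cell of the block with $B_1$-value in $Q$ is realized
by a row of colour $1$.
\end{itemize}
The union of the blocks has a good colouring if and only if, for some $Q$, each
block has a colouring that fits $Q$. Indeed, all rows agree on $C_1$ and each
anchor has colour $1$. So the $1$-span of $f^{-1}(1)$ pairs the $A_1$-value of
every block with every $B_1$-value of colour $1$. For the other colours,
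different blocks do not interact, because $Y_1\subseteq C_2$, and
$C_2\subseteq C_3$ in part (c).

A block \emph{expresses} a condition on $Q$ if it has a fitting colouring exactly
when the condition holds. We call a row \emph{tight} if its $i$-cell is declared
critical for every $i\ge1$ in its list.

One row $s$ with list $\{1\}$ expresses $q(s)$. Declaring $s[V_1]$ critical
without adding the row $s$ expresses $\neg q(s)$. If $s,t$ differ on $Y_2$ and on
$Z_2$, give both the list $\{1,2\}$ and declare the $2$-cell $(s[A_2],t[B_2])$
critical. This block expresses
\begin{equation}\label{eq:pos}
q(s)\vee q(t).
\end{equation}

(a) We reduce from \textsc{monotone 3-sat}. For a literal $\ell$ with sign
$\epsilon\in\{+,-\}$, let $s_\ell=\row{\epsilon,\epsilon,\ell}$. Since $B_1$ has
a variable outside $V_2$, these rows have different $B_1$-values. For each
variable $\xi$, use \eqref{eq:pos} to express $q(s_\xi)\vee q(s_{\neg\xi})$.

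For a clause with sign $\epsilon$, take the rows $s_\ell$ of its literals, tight
and with list $\{1,2\}$. Add $\row{\epsilon,*,*}$ and $\row{*,\epsilon,*}$ with
list $\{2\}$, where $*$ is a new value. The two added rows put the common
$2$-cell of the $s_\ell$ in the span of colour $2$. So some $s_\ell$ has colour
$2$, and then $\neg q(s_\ell)$. Conversely, if some $q(s_\ell)$ fails, we get a
fitting colouring by giving colour $1$ to exactly those $s_\ell$ for which
$q(s_\ell)$ holds. The block thus expresses $\bigvee_\ell\neg q(s_\ell)$.
Reading $\neg q(s_\ell)$ as ``$\ell$ is chosen to be true'', we see that all
these conditions can be met if and only if the formula is satisfiable.

(b) The set $Z_1$ meets $Y_2\cup Z_2$, and we may assume that it meets $Y_2$.
Write $\row{\xi,\eta}$ for $\row{\xi,\eta,\xi}$ and $q(\xi)$ for
$q\row{\xi,\xi}$. The rows $\row{\xi,\xi}$ have different $B_1$-values for
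different $\xi$. We already have unit clauses, so it suffices to express
\begin{equation}\label{eq:horn}
q(\xi)\to q(\eta)\vee q(\zeta)
\end{equation}
for distinct $\xi,\eta,\zeta$.

Suppose first that $Z_1\cap Z_2=\emptyset$. Then the $B_1$-value of
$\row{\xi,\eta}$ depends only on $\xi$. Use the following block.
\[
\begin{array}{|l|c|c|c|c|c|}
\hline
\text{row}&\row{\xi,\eta}&\row{\xi,\zeta}&\row{\eta,\eta}&\row{\zeta,\zeta}
 &\row{\xi,\xi}\\
\hline
\text{list}&\{1,2\}&\{1,2\}&\{1,2\}&\{1,2\}&\{2\}\\
\text{tight}&\text{yes}&\text{yes}&\text{no}&\text{no}&\text{no}\\
\hline
\end{array}
\]
If $q(\xi)$ holds, a tight row, say $\row{\xi,\eta}$, has colour $1$. Since
$\row{\xi,\xi}$ has colour $2$, the row $\row{\eta,\eta}$ cannot have colour $2$,
so $q(\eta)$ holds. Conversely, if $q(\xi)$ fails, give all five rows colour $2$.
If $q(\xi)$ and, say, $q(\eta)$ hold, give $\row{\xi,\eta}$ and $\row{\eta,\eta}$
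colour $1$ and the other three rows colour $2$.

Suppose next that $Z_1\cap Z_2\neq\emptyset$. Then different pairs have different
$B_1$-values. Take a tight row $t=\row{\mu,\nu}$ and rows $s=\row{\mu,\nu'}$,
$s'=\row{\mu',\nu}$, where $\mu'\neq\mu$ and $\nu'\neq\nu$, all with list
$\{1,2\}$. The critical $2$-cell says exactly that $t$ has colour $2$ if both $s$
and $s'$ do. So this block expresses $q(t)\to q(s)\vee q(s')$. Giving $s$ or $s'$
the list $\{2\}$ removes the corresponding disjunct. Three such blocks express
\[
q(\xi)\to q\row{\xi,\eta}\vee q\row{\zeta,\xi},\qquad
q\row{\xi,\eta}\to q(\eta),\qquad
q\row{\zeta,\xi}\to q(\zeta).
\]
These imply \eqref{eq:horn}. Conversely, a solution of any set of clauses
\eqref{eq:horn} extends to all the auxiliary conditions by setting
$q\row{\mu,\nu}:=q(\mu)\wedge q(\nu)$.

(c) We express $\neg q(\xi)\vee\neg q(\eta)$ for $\xi\neq\eta$. Together with
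\eqref{eq:pos} this gives negation, and then \eqref{eq:horn} gives all clauses of
\textsc{3-sat}.

For $\mu\in\{\xi,\eta\}$, let $t_\mu=\row{\mu,\mu}$ be tight with list
$\{0,1,3\}$, and let $\mu'$ be a new value. Obtain $s_\mu$ from $t_\mu$ by
changing the values on $Z_3$ to $\mu'$, and obtain $r_\mu$ by doing the same on
$Y_3$. These changes do not affect $C_2$, since $C_2\subseteq C_3$. Give $s_\mu$
the list $\{2,3\}$ and $r_\mu$ the list $\{3\}$. Declare the $2$-cell
$(s_\xi[A_2],s_\eta[B_2])$ critical. No $2$-row realizes it.

In a fitting colouring, some $s_\mu$ must have colour $3$. Together with $r_\mu$
it forces $t_\mu$ to have colour $3$, so $q(\mu)$ fails. Conversely, suppose that
$q(\xi)$ fails, the other case being symmetric. Give
$s_\xi,r_\xi,t_\xi,r_\eta$ colour $3$ and $s_\eta$ colour $2$. Give $t_\eta$
colour $1$ if $q(\eta)$ holds, and colour $0$ otherwise. No row of colour $3$
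agrees with $t_\eta$ on $A_3$, so this colouring fits $Q$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:strict}]
By Lemma~\ref{lem:list} we may work with the list problem. A crossing pair is
handled by Proposition~\ref{prop:cross}. In case~1, apply Lemma~\ref{lem:top}
until no atom is left. In case~2, apply it until two atoms are left and then use
Lemma~\ref{lem:horn}; hardness is Proposition~\ref{prop:blocks}(b). In case~3
there is an $i<k$ with $V_i\not\subseteq C_{i+1}$ such that
$V_i\not\subseteq V_{i+1}$ or $i+2\le k$. Part (a) or (c) of
Proposition~\ref{prop:blocks} then applies to $\alpha_i,\dots,\alpha_k$.
\end{proof}

\section{Unary atoms without first-order parts}

A \emph{unary atom} is an atom $x\perp y$ with $x,y$ distinct variables. We
identify it with $y\perp x$, and we consider disjunctions up to the order of the
disjuncts and renaming of variables.

\begin{theorem}\label{thm:unary}
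Let $\phi$ be a disjunction of unary atoms, and consider teams whose domain is
the set of variables of $\phi$. If all disjuncts are the same atom, model
checking is in $\ac$ under both semantics. Otherwise:
\begin{enumerate}
\item under the strict semantics it is $\np$-complete;
\item under the lax semantics it is in $\nl$ if $\phi$ has two disjuncts or is
$x\perp y\vee x\perp y\vee x\perp z$, and $\np$-complete in all other cases.
\end{enumerate}
\end{theorem}

The case of two disjuncts under the lax semantics is due to \cite{dkrv}. Lists
are no longer available, so we first show that an additional disjunct never makes
the problem easier.

\begin{lemma}\label{lem:mono}
Let $\phi$ be a disjunction of $k$ unary atoms. Under either semantics, model
checking for $\phi$ reduces to model checking for $\phi\vee u\perp v$, for any
unary atom $u\perp v$.
\end{lemma}

\begin{proof}
Extend the given team $X$ by a constant value on any new variables. Using only
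new values, add a set $W$ of $(k+1)^2$ rows indexed by pairs $(m,n)$, where $m$
and $n$ each range over $k+1$ values. Row $(m,n)$ has $u=m$, $v=n$, and the value
$(m,n)$ on all other variables. Since $W$ satisfies $u\perp v$, a split of $X$
extends to a split of $X\cup W$.

Conversely, a subteam satisfying a unary atom cannot meet both $X$ and $W$. An
atom other than $u\perp v$ has a variable whose value determines the row of $W$.
Its other variable is therefore constant on any subset of $W$ that satisfies it,
so such a subset has at most $k+1$ rows. Hence, in a split of $X\cup W$, the part
for some occurrence of $u\perp v$ meets $W$ and so avoids $X$. The remaining
parts give a split of $X$ for $\phi$.
\end{proof}

\begin{proposition}\label{prop:exception}
Under the lax semantics, model checking for
$x\perp y\vee x\perp y\vee x\perp z$ is in $\nl$.
\end{proposition}

\begin{proof}
A split is described by three products $P_i\times Q_i$, each contained in the
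projection of the team to the variables of the $i$th atom, that together cover
all rows. Let $N(a)$ be the set of $y$-values occurring with $x=a$.

If some $a$ lies in $P_1$ but not in $P_2\cup P_3$, then $Q_1=N(a)$, and we may
take $P_1$ maximal for this $Q_1$. The same holds with $1$ and $2$ exchanged.
Otherwise every $x$-value $a\notin P_3$ lies in $P_1\cap P_2$ and has
$N(a)=Q_1\cup Q_2$. If there is such a value $a_0$, then all $a$ with
$N(a)=N(a_0)$ can be added to $P_1$ and $P_2$ and removed from $P_3$. So we may
assume that $P_3$ is either $\{a:N(a)\neq N(a_0)\}$ or the set of all
$x$-values, and that $Q_3$ is maximal for $P_3$.

In every case, one of the products is first-order definable from at most one
value. Try all these candidates. For each one, what remains is a list problem for
the other two atoms, in which the rows already covered have $0$ in their lists.
It is in $\nl$ by Proposition~\ref{prop:laxupper}.
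\end{proof}

Parts (a) and (b) below adapt the use of diagonal rows in
\cite[Theorem~15]{dkrv}.

\begin{proposition}\label{prop:minimal}
Under the lax semantics, model checking is $\np$-hard for
\begin{enumerate}
\item[(a)] $x\perp y\vee x\perp y\vee z\perp w$;
\item[(b)] $x\perp y\vee x\perp y\vee x\perp y\vee x\perp z$;
\item[(c)] $x\perp y\vee x\perp y\vee x\perp z\vee x\perp z$;
\item[(d)] every disjunction of three different unary atoms.
\end{enumerate}
\end{proposition}

\begin{proof}
Throughout, $X_i$ denotes the part for the $i$th disjunct.

(a) We reduce from \textsc{3-colouring}. Add an isolated vertex $0$ to the given
graph. Take the rows $(v,v,v,v)$ for all vertices, and $(u,v,0,0)$ and
$(0,0,u,v)$ for all nonadjacent, possibly equal, vertices $u,v$. The diagonal
rows of adjacent vertices cannot lie in one part, so a split gives a colouring.
Conversely, let $U_1,U_2,U_3$ be colour classes. Let $X_i$ consist of the rows
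whose two values for the $i$th atom lie in $U_i\cup\{0\}$. These parts satisfy
their atoms and cover the team.

(b) Again reduce from \textsc{3-colouring}. Take the rows $(v,v,1)$ for all
vertices, $(u,v,0)$ for nonadjacent $u,v$, and $(d,d,0)$ for four new values $d$.
Each of $X_1,X_2,X_3$ contains at most one of the last four rows. So one of them
is in $X_4$, and then $X_4$ has no row with $z=1$. Thus $X_1,X_2,X_3$ give a
colouring. Conversely, given colour classes $U_i$, let $X_i$ consist of the rows
with $x,y\in U_i$ for $i\le3$, and let $X_4$ consist of the rows with $z=0$.

(c) Take an instance of \textsc{not-all-equal 3-sat} with at least five variables,
and fix a literal $t$. Write $\bar\ell$ for the complement of $\ell$. Below,
$\ell$ ranges over all literals, $M$ over sets of at most two literals, and $a$
over the literals and $0$. The team has the rows
\[
\begin{array}{ll}
(\ell,\{\bar\ell\},\ell),\quad(\ell,\ell,\{\bar\ell\}),&\\
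(a,M,\emptyset),\quad(a,\emptyset,M)&\text{for }a\notin M,\\
(0,\{\ell,t\},\{\bar\ell,t\}),&\\
(0,\{\ell_1,\bar\ell_2\},\{\ell_1,\bar\ell_3\})
 &\text{for each clause }(\ell_1,\ell_2,\ell_3).
\end{array}
\]
Given a not-all-equal assignment, let $X_1$ consist of the rows in which $x$ is
$0$ or a true literal and $y$ is a possibly empty set of false literals. Define
$X_2$ with true and false exchanged, and define $X_3,X_4$ likewise with $z$ for
$y$. The rows of the second line show that each part satisfies its atom, and the
four parts cover the team.

Conversely, take a split, with projections $P_i\times Q_i$. A literal $\ell$
occurs as a $y$- or $z$-value only with $x=\ell$, so $\ell\in Q_i$ implies
$P_i=\{\ell\}$. Hence each $Q_i$ contains at most one literal, and some variable
$\xi$ has neither of its literals in any $Q_i$. Note also that $M\in Q_i$ implies
$M\cap P_i=\emptyset$. So one of the rows $(\xi,\{\bar\xi\},\xi)$ and
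$(\bar\xi,\{\xi\},\bar\xi)$ is in $X_1$ and the other is in $X_2$. Arguing
symmetrically for $X_3,X_4$, we see that every $P_i$ contains $\xi$ or $\bar\xi$.
It follows that no $Q_i$ contains any literal.

The argument for $\xi$ now applies to every variable. Thus $P_1$ and $P_2$
partition the literals into the true and the false ones of an assignment
$\sigma$. Likewise $P_3,P_4$ define an assignment $\tau$. Exchanging parts if
necessary, assume that both make $t$ true. A row $(0,M,M')$ can be covered only
if $\sigma$ is constant on $M$ or $\tau$ is constant on $M'$. The third line
therefore gives $\sigma=\tau$, and the fourth shows that this is a not-all-equal
assignment.

(d) The three atoms are the edges of a simple graph, which is a star or has
maximum degree at most two. So we can write them as $u_i\perp v_i$, where the
$v_i$ are distinct and the $u_i$ are either all equal or all distinct. Put
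$t_i=v_i$ in the first case and $t_i=u_i$ in the second. Then $t_l\neq u_i$
whenever $l\neq i$.

We reduce from the following problem. There are \emph{items} $c$ with lists
$L(c)\subseteq\{1,2,3\}$, and \emph{conflicts} $\{(c,i),(c',j)\}$ with $i\neq j$.
We seek a choice $f(c)\in L(c)$ such that no conflict has both $f(c)=i$ and
$f(c')=j$. This problem is $\np$-hard by a reduction from \textsc{3-sat}. Clauses
become items with full lists, and complementary literals in different positions
give a conflict. For complementary literals in the same position $i$ of $c$ and
$c'$, add an item $c''$ with list $\{j,l\}=\{1,2,3\}\setminus\{i\}$ and the
conflicts $\{(c,i),(c'',j)\}$ and $\{(c'',l),(c',i)\}$.

Take four disjoint copies of an instance. The values of the team are $0$, the
items and the conflicts. For a conflict $d$, let $L(d)$ consist of its two
indices. If $i\notin L(c)$, we say that $i$ \emph{bars} the item $c$ at the
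variable $v_i$. If $i\notin L(d)$, we say that $i$ bars the conflict $d$ at
$t_i$. A pair $(m,n)$ of nonzero values for $(u_i,v_i)$ is \emph{missing for} $i$
if
\begin{itemize}
\item $m$ is a conflict containing $(n,i)$, or
\item $m,n$ belong to different copies, and $i$ bars $m$ at $u_i$ or $n$ at
$v_i$.
\end{itemize}
For every nonzero value $m$, the team has a diagonal row $s_m$ with all entries
$m$. For every $i$ and every pair $(m,n)$ of values not missing for $i$, it has
an auxiliary row with $u_i=m$, $v_i=n$ and all other entries $0$. Since the
atoms are different, no row has a pair missing for $i$ on $(u_i,v_i)$.

Suppose that the team has a split. If $s_m\in X_i$ and $i\notin L(m)$, then all
diagonal rows of $X_i$ belong to the copy of $m$. So there is a copy in which
$s_m\in X_i$ always implies $i\in L(m)$. In this copy, choose $f(m)$ with
$s_m\in X_{f(m)}$. For a conflict $d=\{(c,i),(c',j)\}$ with, say, $f(d)=i$, the
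missing pair $(d,c)$ gives $f(c)\neq i$. Thus $f$ solves the instance.

Conversely, let $f$ solve all four copies. For each conflict $d$, choose
$(c,i)\in d$ with $f(c)\neq i$ and put $f(d)=i$. Let $i$ \emph{reject} an item $c$
at $v_i$ if $f(c)\neq i$. Let it reject a conflict $d$ at $u_i$ if
$i\in L(d)\setminus\{f(d)\}$, and at $t_i$ if $i\notin L(d)$. Let $X_i$ consist of
the rows with no entry rejected by $i$. Every pair missing for $i$ has an entry
rejected by $i$, so the auxiliary rows show that $X_i$ satisfies $u_i\perp v_i$.
The row $s_m$ lies in $X_{f(m)}$. By the choice of the $v_i$ and $t_i$, a given
value at a given variable is rejected by at most one index. An auxiliary row has
at most two nonzero entries, so it also lies in some $X_i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unary}]
For $k$ copies of $x\perp y$, the team is a bipartite graph, and we ask for a
cover or a partition of its edges by at most $k$ complete bipartite graphs. Here
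we use the known twin reduction for these problems \cite{fmps}. Two vertices on
one side that lie in the same parts have the same neighbours. So a positive
instance has at most $2^k$ different neighbourhoods on each side. Adding or
deleting a twin does not change the answer. The positive instances are thus the
graphs whose twin-free reduct belongs to a fixed finite set, which is a
first-order condition.

Now let $\phi$ contain two different atoms. Their disjunction is
$x\perp y\vee x\perp z$ or $x\perp y\vee w\perp z$, and the first reduces to the
second by copying $x$ to $w$. Theorem~\ref{thm:two} and Lemma~\ref{lem:mono}
settle the strict semantics.

For the lax semantics, the upper bounds are Theorem~\ref{thm:lax} with $k=2$ and
Proposition~\ref{prop:exception}. Every other $\phi$ contains a formula of
Proposition~\ref{prop:minimal} among its disjuncts. If it has at least three
different atoms, it contains (d). If it has exactly two, without a common
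variable, it contains (a). If it has exactly two, with a common variable, it has
at least four disjuncts and contains (b) or (c). Lemma~\ref{lem:mono} completes
the proof.
\end{proof}

\section{Conclusion}

The $\nl$ bound of \cite{dkrv} for two disjuncts does not carry over to the
strict semantics, unless $\nl=\np$. For disjoint conditional atoms with
worst-case first-order parts, we have classified disjunctions of every length
under both semantics. For unary atoms we have done the same without first-order
parts, on teams whose domain is the set of free variables.

Three cases lie outside these results. The first is that of atoms with
overlapping tuples, which include the dependence atoms. The second is that of
conditional or non-unary atoms without first-order parts, where our upper bounds
apply but need not be tight. The third is that of repetitions of a single unary
atom under the strict semantics when the team has additional variables, since the
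twin reduction does not account for multiplicities.

\begin{thebibliography}{99}

\bibitem{barlag}
T.~Barlag, N.~Fr\"ohlich, M.~Hannula, P.~G. Kolaitis, Juha Kontinen, A.~Meier,
and J.~V\"a\"an\"anen.
Aspects of coherence in dependence logic. arXiv:2605.31269, 2026.

\bibitem{dkrv}
A.~Durand, Juha Kontinen, N.~de~Rugy-Altherre, and J.~V\"a\"an\"anen.
Tractability frontier of data complexity in team semantics.
\emph{ACM Trans. Comput. Log.}, 23(1), 2022. arXiv:1503.01144.

\bibitem{fh}
T.~Feder and P.~Hell. List homomorphisms to reflexive graphs.
\emph{J. Combin. Theory Ser. B}, 72(2):236--250, 1998.

\bibitem{fmps}
H.~Fleischner, E.~Mujuni, D.~Paulusma, and S.~Szeider.
Covering graphs with few complete bipartite subgraphs.
\emph{Theoret. Comput. Sci.}, 410:2045--2053, 2009.

\bibitem{fkm}
N.~Fr\"ohlich, P.~G. Kolaitis, and A.~Meier.
Disjunctions of two dependence atoms.
In \emph{CSL 2026}, LIPIcs 363, article 10, 2026. arXiv:2508.16146.

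\bibitem{galliani}
P.~Galliani. Inclusion and exclusion dependencies in team semantics: On some
logics of imperfect information.
\emph{Ann. Pure Appl. Logic}, 163(1):68--84, 2012.

\bibitem{gj}
M.~R. Garey and D.~S. Johnson. \emph{Computers and Intractability}.
Freeman, 1979.

\bibitem{gv}
E.~Gr\"adel and J.~V\"a\"an\"anen. Dependence and independence.
\emph{Studia Logica}, 101(2):399--410, 2013.

\bibitem{hh}
M.~Hannula and L.~Hella. Complexity thresholds in inclusion logic.
arXiv:1903.10706, 2019.

\bibitem{immerman}
N.~Immerman. \emph{Descriptive Complexity}. Springer, 1999.

\bibitem{jl}
N.~D. Jones and W.~T. Laaser. Complete problems for deterministic polynomial
time. \emph{Theoret. Comput. Sci.}, 3(1):105--117, 1976.

\bibitem{kontinen}
Jarmo Kontinen. Coherence and computational complexity of quantifier-free
dependence logic formulas. \emph{Studia Logica}, 101(2):267--291, 2013.

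\bibitem{vaananen}
J.~V\"a\"an\"anen. \emph{Dependence Logic}. Cambridge University Press, 2007.

\end{thebibliography}

\end{document}
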